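\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\D}{\mathrm{d}}
\newcommand{\Lie}{\mathrm{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\Ch}[1]{\mathcal{C}(#1)}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On Two-Input Systems of Almost Maximal Defect\\ Which One Integrator Renders Flat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The defect of a control system is the least dimension of the internal dynamics left by an output, where the output may depend on input derivatives of any order. Flat systems have defect zero. We show that a system which is linearizable by dynamic feedback can have almost the largest possible defect. For every $n\geq16$ we construct a polynomial affine input system with $n$ states and two inputs whose defect exceeds $n-5\sqrt n$, the trivial upper bound being $n-2$. This system becomes flat around an equilibrium when the integral of one of its states is appended as a new state. Every regular dynamic feedback which lowers the defect to $n-5\sqrt n$ or less must locally reproduce this integral. The enlarged flat system has a rotational symmetry, and all its equivariant outputs have defect above $n-5\sqrt n$. These statements concern real outputs. We also prove variants for driftless systems with three inputs and for differential fields over $\Cx$.
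\end{abstract}

\section{Introduction}

A control system
\begin{equation}\label{eq:general}
\dot x=f(x,u)
\end{equation}
with $n$ states and $m$ inputs is flat when its trajectories are freely parameterized by $m$ functions of the state, the input and finitely many input derivatives, see \citet{FLMR95}. The same paper measures the failure of flatness by the \emph{defect}, the dimension of the internal dynamics which remain after the best choice of an output. The defect tells how much of a system cannot be linearized by endogenous feedback. An upper bound is obtained by exhibiting one output. A lower bound has to hold for the outputs of all orders at once.

For affine input systems (AI-systems) with two inputs, many of the verifiable sufficient conditions for flatness come from triangular forms. Examples are the chained form in \citet{MR94}, the extended chained form in \citet{SPR15}, and the form of \citet{GKS20}, in which an extended chained form is placed between two pairs of integrator chains. For later developments see \citet{GKS21}, \citet{HGS25} and \citet{NRL25}. In the form of \citet{GKS20}, the subsystem which drives the upper integrators is flat in its own right. One may ask how much of this holds for a general flat cascade.

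The driving subsystem of a flat cascade is always linearizable by dynamic feedback, since the other equations can be moved into the controller. Whether such a system must be flat is a question from \citet{FLMR99b}, see also \citet{AP07}. The answer is positive for one input \citep{CLM89} and for driftless systems with two inputs \citep{MR94}. In differential algebra, \citet{Oll98} disproved the two-dimensional L\"uroth theorem by modifying a flat system, and the weaker statement that subextensions of flat extensions are flat was announced by \citet{OS04}. A related question is whether a flat system with a symmetry has a flat output which respects it, see \citet{MMR97} and \citet{Rou12}. Symmetries are used for constructing flat outputs in \citet{CKV21} and \citet{WKK22}.

These questions ask whether a certain defect is zero. In this paper we determine, to leading order, how large it can be. The largest defect of a dynamically linearizable two-input AI-system with $n\geq16$ states lies between $n-5\sqrt n+3$ and $n-2$. The lower bound is realized by a system which a single additional integrator makes flat. Thus the fraction of the state which endogenous feedback can linearize may tend to zero, although one non-endogenous controller state suffices for an exact linearization. We also show that this integrator cannot be replaced by any other compensator, and that the same lower bound holds for the equivariant outputs of the enlarged system. No bound on the order of the outputs is assumed.

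\section{Notation}

We consider \eqref{eq:general} on its \emph{extended space}, with coordinates $(x,u,u_{[1]},u_{[2]},\ldots)$. Open sets are nonempty and are described by conditions on finitely many coordinates. Functions are smooth and depend on finitely many coordinates. A vector field $v$ may have infinitely many components, and $vh$ is the derivative of a function $h$ along $v$. The time derivative is the vector field
\[
F=f^i\partial_{x^i}+\sum_{j\geq0}u^i_{[j+1]}\partial_{u^i_{[j]}},
\]
with summation over $i$. For a function or a form $h$ we write $\dot h=\Lie_Fh$ and $h_{[j]}=\Lie_F^jh$. A \emph{first integral} is a function with $\dot h=0$. For a one-form $\omega$ we have
\begin{equation}\label{eq:cartan}
\D\omega(v,v')=v(\omega(v'))-v'(\omega(v))-\omega([v,v']).
\end{equation}

An AI-system with two inputs is written as
\begin{equation}\label{eq:ai}
\dot x=a(x)+b_1(x)u^1+b_2(x)u^2,
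\end{equation}
where $b_1,b_2$ are linearly independent vector fields on the state manifold $\mathcal X$. For a distribution $E$ on $\mathcal X$, the symbols $E^{(i)}$, $\overline E$ and $\Ch E$ stand for its derived flag, its involutive closure and its Cauchy characteristic distribution.

We identify $(p,q)\in\R^2$ with $y=p+\ii q$ and put
\[
y\times y'=\im(\bar yy')=pq'-qp'.
\]
Complex numbers only abbreviate pairs of real quantities. Except in Proposition~\ref{prop:complex} and its proof, all systems and outputs are real.

\section{Known results}\label{se:known}

We use the local geometric version of the defect of \citet{FLMR95}, in the setting of \citet{FLMR99a}.

\begin{defn}\label{def:defect}
An $m$-tuple $\varphi$ of functions on an open set $U$ is an \emph{output with defect $\delta$} if there are functions $\sigma=(\sigma^1,\ldots,\sigma^\delta)$ on $U$ such that
\begin{enumerate}[label=(\roman*)]
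\item the differentials $\D\sigma,\D\varphi,\D\varphi_{[1]},\ldots$ are linearly independent at every point, and
\item $x$, $u$ and $\dot\sigma$ are smooth functions of $\sigma$ and finitely many $\varphi_{[j]}$.
\end{enumerate}
The \emph{defect} $\delta(\Sigma)$ of a system $\Sigma$ is the least such $\delta$ over all $U$ and $\varphi$.
\end{defn}

In this situation, $(\sigma,\varphi,\varphi_{[1]},\ldots)$ are coordinates in which the system consists of the free functions $\varphi$ and the internal dynamics
\begin{equation}\label{eq:internal}
\dot\sigma=\chi(\sigma,\varphi,\ldots,\varphi_{[R]}).
\end{equation}
A flat output is an output with defect zero. Hence $\delta(\Sigma)>0$ means that $\Sigma$ is flat nowhere. The defect of \eqref{eq:ai} is at most $n-2$, as one sees by taking two states with a regular decoupling matrix as the output. The first integrals of a flat system are locally constant, because $\dot h$ depends on $\varphi_{[j+1]}$ if $\varphi_{[j]}$ is the highest derivative occurring in $h$.

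A system $\Sigma'$ is an \emph{extension} of $\Sigma$ if the state $x$ and the input $u$ of $\Sigma$ are given as functions on an open subset of the extended space of $\Sigma'$, these functions satisfy the equations of $\Sigma$, and $\D x,\D u,\D u_{[1]},\ldots$ are linearly independent. Appending equations to $\Sigma$, possibly with new inputs, yields an extension. A dynamic feedback is \emph{regular} if the closed loop is an extension. A system is \emph{dynamically linearizable} if, for some regular dynamic feedback, the closed loop is locally diffeomorphic to a Brunovsky normal form. Flat systems have this property \citep{FLMR99a}.

The following result is needed only for the comparison in Proposition~\ref{prop:sub}. It holds at generic points. For \eqref{eq:ai}, let $D_0=0$, $D_1=\Span{b_1,b_2}$ and $D_{i+1}=D_i+[a,D_i]$ for $i\geq1$. Let $E=D_{n_3+1}$ be the first of these distributions which is not involutive, and let $n_2$ be minimal with $E^{(n_2-2)}=\overline E$. Put $G_0=\overline E$ and $G_{i+1}=G_i+[a,G_i]$. By the main theorem of \citet{GKS20}, the system is static feedback equivalent to their flat triangular form exactly when
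\begin{enumerate}[label=(T\arabic*)]
\item $\Ch E=D_{n_3}$;
\item $\dim E^{(i)}=\dim E+i$ for $1\leq i\leq n_2-2$;
\item $[a,\Ch{E^{(i)}}]\subset E^{(i)}$ for $1\leq i\leq n_2-3$;
\item $\overline E=\mathcal T(\mathcal X)$ or $\dim(\overline E+[a,E^{(n_2-3)}])=\dim\overline E+1$;
\item all $G_i$ are involutive, and one of them equals $\mathcal T(\mathcal X)$.
\end{enumerate}
In this case $\Ch{E^{(i)}}$ has corank two in $E^{(i)}$ for $0\leq i\leq n_2-3$, and it is contained in $E^{(i-1)}$ with corank one for $1\leq i\leq n_2-3$.

\section{A cascade with several chained blocks}\label{se:form}

Choose integers $k\geq1$ and $\ell_0,\ldots,\ell_k\geq1$, and put
\[
N=\ell_0+\ldots+\ell_k,\qquad \ell=\max_i\ell_i.
\]
We divide the coordinates of $w\in\R^N$ into consecutive blocks $0,\ldots,k$ of lengths $\ell_0,\ldots,\ell_k$. By $e_i\in\R^N$ we denote the unit vector of the first coordinate of block $i$. The matrix $A$ describes a series of $N$ first-order lags,
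\[
(Aw)^1=-w^1,\qquad (Aw)^j=w^{j-1}-w^j,\quad j=2,\ldots,N.
\]
The system which we study is
\begin{equation}\label{eq:sigma}
\Sigma:\qquad
\begin{aligned}
\dot w&=Aw+s\sum_{i=0}^k\im(\bar z_iz_{i+1})\,e_i,\\
\dot s&=2s\re z_1,\\
\dot z_j&=z_{j+1}-z_1z_j,\qquad j=1,\ldots,k,
\end{aligned}
\end{equation}
where $z_0=1$ and $z_{k+1}=u^1+\ii u^2$. Its states are $w\in\R^N$, $s>0$ and $z_1,\ldots,z_k\in\R^2$. It is a polynomial two-input AI-system with
\[
n=N+2k+1
\]
states, and $w=0$, $s=1$, $z_1=\ldots=z_k=0$, $u=0$ is an equilibrium. We denote by $\Sigma^+$ the system obtained by appending one integrator,
\begin{equation}\label{eq:integrator}
\dot\rho=\im z_1,
\end{equation}
and we complete the equilibrium by $\rho=0$. Since $\rho$ occurs on no right-hand side, $\partial_\rho$ is a symmetry of $\Sigma^+$. An output $\varphi$ of $\Sigma^+$ is \emph{equivariant} if $\partial_\rho\varphi$ is a function of $\varphi$, that is, if the symmetry acts on $\varphi$ by point transformations.

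The equations
\[
y_j=p_j+\ii q_j=\sqrt s\,\mathrm e^{\ii\rho}z_j,\qquad j=0,\ldots,k+1,
\]
define a local state transformation and an invertible static feedback for $\Sigma^+$. We have $\dot y_0=y_0z_1$, and $\Sigma^+$ becomes
\begin{equation}\label{eq:cartesian}
\dot w=Aw+\sum_{i=0}^k(y_i\times y_{i+1})\,e_i,\qquad \dot y_j=y_{j+1}.
\end{equation}
We use $y_{j+1}=\dot y_j$ to define $y_j=p_j+\ii q_j$ for all $j$. The equilibrium is given by $w=0$, $y_0=1$ and $y_j=0$ for $j\geq1$. The symmetry rotates all $y_j$ and leaves $w$ fixed.

In \eqref{eq:cartesian}, the pair $y_i$ and the first state of block $i$ form a three-dimensional chained system with drift, whose input is $y_{i+1}$. The form of \citet{GKS20} has one chained subsystem, at the top of two integrator chains of equal length. Here there is one at every level of these chains. The construction is modelled on the induction motor, see Example~2.

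\section{Defect of the cascade}

The main result is the following.

\begin{thm}\label{thm:main}
For all $k\geq1$ and $\ell_0,\ldots,\ell_k\geq1$, the systems $\Sigma$ and $\Sigma^+$ have the following properties.
\begin{enumerate}[label=(\alph*)]
\item\label{it:a} $\Sigma^+$ is flat on a dense open set which contains the equilibrium, and $\Sigma$ is dynamically linearizable around its equilibrium.
\item\label{it:b} The defect of $\Sigma$ satisfies
\[
N-3\ell+1\leq\delta(\Sigma)\leq N.
\]
This remains true if any number of uncoupled integrators, each with a new input, is added to $\Sigma$.
\item\label{it:c} If an extension of $\Sigma$ has an output with defect at most $N-3\ell$ on an open set, then on an open subset there is a function $\vartheta$ with $\dot\vartheta=\im z_1$.
\item\label{it:d} Every equivariant output of $\Sigma^+$ has defect at least $N-3\ell+1$.
\end{enumerate}
\end{thm}

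\begin{cor}\label{cor:max}
For $n\geq16$, the largest defect $\delta_{\max}(n)$ of a dynamically linearizable two-input AI-system with $n$ states satisfies
\[
n-5\sqrt n+3\leq\delta_{\max}(n)\leq n-2.
\]
More precisely, there is a system \eqref{eq:sigma} with $n$ states and $N-3\ell+1\geq n-5\sqrt n+3$.
\end{cor}

\begin{proof}
Let $k=\lfloor\sqrt n\rfloor\geq4$ and $N=n-2k-1$. From $k^2\leq n\leq k^2+2k$ we get $k+1\leq N\leq(k+1)(k-1)$. The block lengths can therefore be chosen with $\ell\leq k-1$, and then $N-3\ell+1\geq n-5k+3$. The upper bound was noted in Section~\ref{se:known}.
\end{proof}

Appending a state raises the defect by at most one, since the new state can be added to $\sigma$. By items \ref{it:a} and \ref{it:b}, it can lower the defect by almost the whole state dimension. The second part of item \ref{it:b} carries this over to every fixed number $m\geq2$ of inputs. Item \ref{it:c} is a kind of internal model principle: a regular compensator of any dimension which brings the defect below the bound contains, locally, a copy of the integrator \eqref{eq:integrator}. By item \ref{it:d}, insisting on a one-parameter symmetry of a flat system can turn almost the whole state into internal dynamics.

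Item \ref{it:a} is proved in Section~\ref{se:flat}, and the other items in Section~\ref{se:proof}.

\subsection{Determining a flat output}\label{se:flat}

On $\R^N$-valued functions and forms we use the operator
\[
\nabla=A-\Lie_F.
\]
For an $\R^N$-valued function $H$ and a scalar function or form $h$, we have $H\dot h=(\nabla H)h-\nabla(Hh)$. Iteration gives the rule of integration by parts
\begin{equation}\label{eq:parts}
Hh_{[\nu]}=(\nabla^\nu H)h-\nabla\sum_{\lambda=0}^{\nu-1}(\nabla^\lambda H)\,h_{[\nu-1-\lambda]}.
\end{equation}
By \eqref{eq:cartesian}, $-\nabla w=\sum_ie_i(p_iq_{i+1}-p_{i+1}q_i)$. Applying \eqref{eq:parts} with $h=q_0$ to each term yields
\begin{equation}\label{eq:ltv}
\dot{\tilde w}=A\tilde w+gq_0,\qquad
g=\sum_{i=0}^k\bigl(\nabla^{i+1}(e_ip_i)-\nabla^i(e_ip_{i+1})\bigr).
\end{equation}
Here $\tilde w-w$ is linear in $q_0,\ldots,q_k$, with coefficients which are linear in the $p_j$. For a given function $p_0(t)$, \eqref{eq:ltv} is a linear time-varying system with the input $q_0$. We follow the classical construction of its canonical form \citep{Sil66}.

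The determinant $\Delta=\det(g,\nabla g,\ldots,\nabla^{N-1}g)$ is a polynomial in the $p_j$. At the equilibrium, $\nabla^\nu g=A^{\nu+1}e_0$. Since $A$ is invertible and $e_0$ is a cyclic vector of $A$, we have $\Delta\neq0$ there. Hence the open set $\Delta\neq0$ is dense and contains the equilibrium. On this set, define row vectors $c_\mu$ by
\[
c_0\nabla^\nu g=0\quad(\nu<N-1),\qquad c_0\nabla^{N-1}g=1,\qquad c_{\mu+1}=\dot c_\mu+c_\mu A.
\]
We have $c_{\mu+1}H=\Lie_F(c_\mu H)+c_\mu\nabla H$. By induction, $c_\mu\nabla^\nu g$ equals $0$ for $\mu+\nu<N-1$ and $1$ for $\mu+\nu=N-1$. In particular, $c_0,\ldots,c_{N-1}$ are linearly independent. The function $\psi=c_0\tilde w$ satisfies
\[
\psi_{[\mu]}=c_\mu\tilde w\quad(\mu<N),\qquad \psi_{[N]}=c_N\tilde w+q_0.
\]
Further differentiation shows that $\psi_{[N+j]}-q_j$ is linear in $\tilde w,q_0,\ldots,q_{j-1}$. For every $j\geq k$, the map
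\begin{equation}\label{eq:linearmap}
(w,q_0,\ldots,q_j)\mapsto(\psi,\psi_{[1]},\ldots,\psi_{[N+j]})
\end{equation}
is therefore linear and invertible, with coefficients which are rational in $p_0,p_1,\ldots$ and regular for $\Delta\neq0$. Thus $(p_0,\psi)$ is a flat output of $\Sigma^+$.

Choose $M>k$ such that, for $j=k+1$, the coefficients of \eqref{eq:linearmap} depend only on $p_0,\ldots,p_M$. Apply to $\Sigma$ the compensator
\[
\dot\rho=\im z_1,\qquad \dot p_j=p_{j+1}\quad(k<j\leq M),\qquad u^1+\ii u^2=\frac{p_{k+1}+\ii q_{k+1}}{\sqrt s\,\mathrm e^{\ii\rho}}.
\]
Take $p_{M+1}$ and $\psi_{[N+k+1]}$ as the new inputs; the latter determines $q_{k+1}$. This feedback is regular, since the closed loop has the same extended space as $\Sigma^+$. In the state coordinates $p_0,\ldots,p_M,\psi,\ldots,\psi_{[N+k]}$, which are valid around the equilibrium, the closed loop consists of two integrator chains. This proves item \ref{it:a}.

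\subsection{Remarks and limitations}\label{se:remarks}

Every positive integer is the exact defect of a system \eqref{eq:sigma}. Indeed, let $\delta_k$ be the defect for $\ell_0=\ldots=\ell_k=1$. The output $(s,w^1)$ has defect $k$, so $\delta_k\in\{k-1,k\}$ by item \ref{it:b}. Passing from $k$ to $k+1$ adds one coordinate to the extended space, so $\delta_{k+1}\leq\delta_k+1$. For every $d\geq1$ it follows that $\delta_d=d$ or $\delta_{d+1}=d$.

The next three propositions are proved in Appendix~\ref{ap:supp}. The first shows that the effect is absent from the triangular form with a single chained subsystem.

\begin{prop}\label{prop:sub}
Suppose that appending equations to \eqref{eq:ai} yields an AI-system with the same two inputs which satisfies (T1)--(T5). Then, at generic points, \eqref{eq:ai} is static feedback linearizable or itself satisfies (T1)--(T5). In particular, its defect is zero.
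\end{prop}

By \citet{CLM89}, the number of inputs in Theorem~\ref{thm:main} cannot be lowered. Without drift, at least three inputs are needed by \citet{MR94}, and three are enough.

\begin{prop}\label{prop:driftless}
Let $a,b_1,b_2$ be the vector fields of $\Sigma$. The driftless system
\begin{equation}\label{eq:driftless}
\dot\tau=u^0,\qquad \dot x=a(x)u^0+b_1(x)u^1+b_2(x)u^2
\end{equation}
has defect at least $N-3\ell$. It becomes flat on a dense open set when $\dot\rho=u^0\im z_1$ is appended.
\end{prop}

The proof of Theorem~\ref{thm:main} uses that the rotations leave no real direction invariant, and it does not apply to complex outputs. For those, the rotations have to be replaced by $\mathrm{SL}_2$, at the price of three additional states instead of one. Below, $\Cx\langle\cdot\rangle$ is the differential field generated by the listed elements, and a bar denotes the algebraic closure.

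\begin{prop}\label{prop:complex}
Let $L$ be the field of rational functions over $\Cx$ in two differential indeterminates. For all $k,\ell_0,\ldots,\ell_k\geq1$ there is a differential subfield $K\supset\Cx$ with $\operatorname{trdeg}(L/K)\leq3$ such that
\[
\operatorname{trdeg}\bigl(\overline K/\Cx\langle\varphi\rangle\bigr)\geq N-3\ell-1
\]
for every differential transcendence basis $\varphi$ of $\overline K$ over $\Cx$.
\end{prop}

Thus the subextensions of one fixed flat extension have unbounded defect. In particular, the statement announced in \citet{OS04} does not hold.

We determine $\delta(\Sigma)$ only up to an error of less than $3\ell$. For the systems of Corollary~\ref{cor:max}, the difference $n-\delta(\Sigma)$ is at least $2k+1$, so it has the exact order $\sqrt n$. We do not know whether other dynamically linearizable two-input systems come closer to the bound $n-2$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{se:proof}

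The ruled manifold criterion of \citet{Slu93} and \citet{Rou94} is satisfied by all dynamically linearizable systems, so it gives no information here. We do borrow its basic device, which goes back to \citet{Hil12}, of differentiating with respect to the highest derivative of an output. As in static partial linearization \citep{Mar86}, the obstruction consists of Lie brackets. We evaluate them on one-forms of high relative degree, in the spirit of \citet{AMP95}. The first lemma holds for any system.

\begin{lem}\label{lem:fields}
Let $\varphi$ be an output with defect $\delta$, and let $V=\Span{\partial_\sigma}$ in the coordinates of Definition~\ref{def:defect}. Then $[V,F]\subset V$. For each component $\varphi^i$ there are vector fields $v_j$, $j\in\mathbb Z$, such that
\begin{enumerate}[label=(\roman*)]
\item $v_j=\partial_{\varphi^i_{[j]}}$ for all large $j$, and $v_j\equiv\partial_{\varphi^i_{[j]}}\bmod V$ for all $j\geq0$;
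\item $[v_j,F]=v_{j-1}$ for all $j$;
\item $[v_j,v_{j'}]\in V$ for all $j,j'$.
\end{enumerate}
In particular, any given function or one-form is annihilated by $v_j$ for all large $j$.
\end{lem}

\begin{proof}
A vector field belongs to $V$ if and only if it annihilates all $\varphi_{[\nu]}$. For every vector field $v$,
\begin{equation}\label{eq:shift}
[v,F]\varphi_{[\nu]}=v\varphi_{[\nu+1]}-F(v\varphi_{[\nu]}).
\end{equation}
This gives $[V,F]\subset V$. With $R$ from \eqref{eq:internal}, put $v_j=\partial_{\varphi^i_{[j]}}$ for $j\geq R$. Then (ii) holds for $j>R$, and we use it to define the remaining $v_j$. Downward induction with \eqref{eq:shift} shows that $v_j\varphi^{i'}_{[\nu]}$ equals $1$ for $(i',\nu)=(i,j)$ and $0$ otherwise. This proves (i). Since these values are constant, it also proves (iii).
\end{proof}

Let $W_i\subset\R^N$ be spanned by the coordinate directions of the blocks $i,\ldots,k$, and let $W_{k+1}=0$. These subspaces are $A$-invariant, and $e_i,Ae_i,\ldots,A^{\ell_i-1}e_i$ form a basis of $W_i/W_{i+1}$.

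\begin{lem}\label{lem:form}
For \eqref{eq:cartesian} there is an $\R^N$-valued one-form
\begin{equation}\label{eq:omega}
\omega=\D w-\sum_{\mu,\nu}\kappa_{\mu\nu}\,(y_\mu\times\D y_\nu),
\end{equation}
with constant $\kappa_{\mu\nu}\in\R^N$ and $\kappa_{00}=e_0$, and there is an $N\times2$ matrix $\Phi$ of functions, such that for all vector fields $v$
\begin{equation}\label{eq:transport}
\omega([v,F])=\nabla(\omega(v))+\Phi\,(vy_0).
\end{equation}
Moreover, $-\D\omega=\Omega_0+\ldots+\Omega_k$, where
\begin{equation}\label{eq:curvature}
\Omega_i(v,v')=2e_i\sum_{\mu=0}^{2i}(-1)^{i+\mu}(vy_\mu)\times(v'y_{2i-\mu})
+\sum_{\mu+\nu<2i}\eta^i_{\mu\nu}\,(vy_\mu)\times(v'y_\nu)
\end{equation}
with constant vectors $\eta^i_{\mu\nu}\in W_i$.
\end{lem}

\begin{proof}
The exterior derivative of \eqref{eq:cartesian} is
\[
-\nabla\D w=\sum_{i=0}^ke_i\,(y_i\times\D y_{i+1}-y_{i+1}\times\D y_i).
\]
Apply \eqref{eq:parts} with $h=\D p_0$ and $h=\D q_0$. This gives $-\nabla\omega=\Phi\,\D y_0$ for some matrix $\Phi$, where
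\[
\omega=\D w-\sum_{i=0}^k\Bigl(\sum_{\lambda=0}^{i}\nabla^\lambda(e_iy_i)\times\D y_{i-\lambda}
-\sum_{\lambda=0}^{i-1}\nabla^\lambda(e_iy_{i+1})\times\D y_{i-1-\lambda}\Bigr)
\]
and $\times$ acts on the factors in $\R^2$. Together with $F(\omega(v))=\dot\omega(v)-\omega([v,F])$, this yields \eqref{eq:transport}.

Next, expand
\[
\nabla^\lambda(e_iy_j)=\sum_{\mu=0}^\lambda(-1)^\mu\binom\lambda\mu A^{\lambda-\mu}e_i\,y_{j+\mu}.
\]
We obtain \eqref{eq:omega}, and $y_0\times\D y_0$ occurs only for $i=0$, with the coefficient $e_0$. The terms $y_\mu\times\D y_\nu$ of the $i$-th summand have coefficients in $W_i$ and satisfy $\mu+\nu\leq2i$. Those with $\mu+\nu=2i$ add up to
\[
e_i\Bigl(y_i\times\D y_i+2\sum_{\lambda=1}^i(-1)^\lambda\,y_{i+\lambda}\times\D y_{i-\lambda}\Bigr).
\]
Now \eqref{eq:curvature} follows from $\D(y_\mu\times\D y_\nu)(v,v')=(vy_\mu)\times(v'y_\nu)+(vy_\nu)\times(v'y_\mu)$.
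\end{proof}

The third lemma is the core of the proof. It says that an output with small defect singles out a direction in the $y_0$-plane which is constant in time.

\begin{lem}\label{lem:key}
Consider an extension of $\Sigma^+$ with an output $\varphi$ and the associated distribution $V$. Let $\zeta$ be a vector field such that
\[
[\zeta,F]=0,\qquad\zeta y_0=\ii y_0,\qquad\zeta w=0,\qquad\zeta\varphi\text{ is constant}.
\]
If $V+\Span\zeta$ is generated by $d\leq N-3\ell+1$ vector fields, then on some open set there is a first integral $h$ with $\zeta h=1$.
\end{lem}

\begin{proof}
We proceed in four steps.

\medskip\noindent\emph{Step 1: The leading direction.}
For each component of $\varphi$, the vector fields of Lemma~\ref{lem:fields} satisfy
\begin{equation}\label{eq:recursion}
v_jy_{\nu+1}=F(v_jy_\nu)+v_{j-1}y_\nu.
\end{equation}
Suppose that $v_jy_0$ vanished identically for all components and all $j$. Then the infinitely many independent forms $\D p_\nu$ would annihilate all these vector fields. By Lemma~\ref{lem:fields}(i), the covectors with this property form a space of dimension at most $\dim V$, a contradiction.

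We can therefore fix a component for which there is a largest integer $r$ such that $v_ry_0$ does not vanish identically. Put
\[
Y=v_ry_0,\qquad Y'=v_{r-1}y_0,\qquad\alpha=Y\times Y',\qquad\beta=Y\times\dot Y,
\]
and restrict to an open set on which $Y\neq0$. Induction on $\nu$ with \eqref{eq:recursion} gives
\begin{equation}\label{eq:leading}
v_jy_\nu=0\quad(j>r+\nu),\qquad v_{r+\nu}y_\nu=Y,\qquad v_{r+\nu-1}y_\nu=Y'+\nu\dot Y.
\end{equation}

Since $\zeta\varphi_{[j]}=0$ for $j\geq1$, the vector field $\zeta$ has only finitely many nonzero components in the coordinates $(\sigma,\varphi,\varphi_{[1]},\ldots)$. It therefore commutes with $v_j$ for large $j$. As it commutes with $F$, it commutes with all $v_j$, and so $\zeta Y=\ii Y$. A local branch $h$ of $\arg Y$ satisfies
\[
\zeta h=1,\qquad\dot h=\beta/|Y|^2.
\]
It remains to show that $\beta$ vanishes identically. Suppose that it does not, and restrict to an open set on which $\beta\neq0$.

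\medskip\noindent\emph{Step 2: One bracket for each block.}
By \eqref{eq:transport}, $\omega(v_{j-1})=\nabla(\omega(v_j))$ for $j>r$. Since $\omega(v_j)=0$ for large $j$, we obtain
\begin{equation}\label{eq:kernel}
\omega(v_j)=0\qquad\text{for all }j\geq r.
\end{equation}
Define $\R^N$-valued functions
\[
Z_0=\omega(\zeta),\qquad Z_i=\omega([v_r,v_{r+2i-1}]),\quad i=1,\ldots,k.
\]
Let $i\geq1$. By \eqref{eq:cartan} and \eqref{eq:kernel}, $Z_i=\sum_j\Omega_j(v_r,v_{r+2i-1})$. By \eqref{eq:leading}, $v_{r+2i-1}y_\nu=0$ for $\nu<2i-1$. Hence the terms with $j<i$ vanish, while those with $j>i$ lie in $W_{i+1}$. For $j=i$, the second sum in \eqref{eq:curvature} reduces to a multiple of $Y\times Y=0$. In the first sum only $\mu=0$ and $\mu=1$ contribute, and they give
\[
Y\times(Y'+2i\,\dot Y)-(Y'+\dot Y)\times Y=2\alpha+(2i+1)\beta.
\]
Therefore
\begin{equation}\label{eq:diagonal}
Z_i\equiv2(-1)^i\bigl(2\alpha+(2i+1)\beta\bigr)e_i\mod W_{i+1},\qquad i=1,\ldots,k.
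\end{equation}
Because $\beta\neq0$, at most one of these $k$ coefficients vanishes at a given point. After shrinking the open set, all but at most one of them vanish nowhere.

\medskip\noindent\emph{Step 3: The derivatives of the $Z_i$ span almost all of $\R^N$.}
The operator $\nabla$ maps $W_i$-valued functions to $W_i$-valued functions. For a scalar function $c$, the vector $\nabla^\nu(ce_i)$ equals $cA^\nu e_i$ plus a combination of $e_i,\ldots,A^{\nu-1}e_i$. So if the coefficient in \eqref{eq:diagonal} is nonzero, then $Z_i,\ldots,\nabla^{\ell_i-1}Z_i$ lie in $W_i$ and form a basis of $W_i/W_{i+1}$.

For $i=0$ we use $\zeta y_\nu=\ii y_\nu$, which gives $Z_0=-\sum\kappa_{\mu\nu}\,(y_\mu\times\ii y_\nu)$. The determinant of $Z_0,\ldots,\nabla^{\ell_0-1}Z_0$ in $W_0/W_1$ is thus a polynomial in the $p_j,q_j$. It is not the zero polynomial, since for $y_0=1$, $y_1=y_2=\ldots=0$ we have $\nabla^\nu Z_0=-A^\nu e_0$. As the $\D p_j,\D q_j$ are independent, it is nonzero at some point of our open set. At this point at most one block is missing, so
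\begin{equation}\label{eq:lower}
\dim\Span{\nabla^\nu Z_i:\ 0\leq i\leq k,\ 0\leq\nu<\ell}\geq N-\ell.
\end{equation}

\medskip\noindent\emph{Step 4: Counting generators.}
Let $\hat V=V+\Span\zeta$. By Lemma~\ref{lem:fields}, all $Z_i$ belong to $\omega(\hat V)$, and $[\hat V,F]\subset\hat V$. Let $S_\nu$ be the module over the functions which is generated by $\omega(\hat V)$ and the columns of $\Phi,\nabla\Phi,\ldots,\nabla^{\nu-1}\Phi$. It has $d+2\nu$ generators, and \eqref{eq:transport} implies $\nabla S_\nu\subset S_{\nu+1}$. All vectors in \eqref{eq:lower} therefore belong to $S_{\ell-1}$. It follows that $d+2(\ell-1)\geq N-\ell$, that is,
\begin{equation}\label{eq:count}
d\geq N-3\ell+2.
\end{equation}
This contradicts the assumption on $d$.
\end{proof}

We can now prove the remaining items of Theorem~\ref{thm:main}.

\paragraph{Item \ref{it:c}.}
Let $\varphi$ be an output with defect $\delta\leq N-3\ell$ of an extension of $\Sigma$. Add the coordinate $\rho$ and the equation \eqref{eq:integrator}, after prolonging the inputs if $z_1$ depends on their derivatives. The result is an extension of $\Sigma^+$, for which $\varphi$ has defect $\delta+1$ and the internal coordinates $(\sigma,\rho)$. The vector field $\zeta=\partial_\rho$ belongs to $V$, so Lemma~\ref{lem:key} applies with $d=\delta+1$. The function $\vartheta=\rho-h$ is locally independent of $\rho$ and satisfies $\dot\vartheta=\im z_1$.

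\paragraph{Item \ref{it:b}.}
The pair $(s,\im z_1)$ is a flat output of the $(s,z)$-subsystem of \eqref{eq:sigma}. It is thus an output of $\Sigma$ with defect $N$, with $\sigma=w$. If there were an output with defect at most $N-3\ell$, then by item \ref{it:c} the system $\Sigma^+$ would have the first integral $\rho-\vartheta$ on an open set. Its differential vanishes nowhere, which is impossible since $\Sigma^+$ is flat on a dense open set. Both arguments apply after adding uncoupled integrators, whose states are simply added to the output $(s,\im z_1)$ and to the flat output of $\Sigma^+$.

\paragraph{Item \ref{it:d}.}
Let $\varphi$ be an equivariant output with defect $\delta\leq N-3\ell$. Then $\partial_\rho$ induces a vector field on the $\varphi$-plane. On some open set, this vector field vanishes identically or can be straightened out. After a point transformation of $\varphi$, which preserves the defect, $\partial_\rho\varphi$ is therefore constant. Lemma~\ref{lem:key} applies with $\zeta=\partial_\rho$ and $d=\delta+1$. It yields a first integral of $\Sigma^+$ with nowhere vanishing differential, which is again impossible. \qed

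\section{Examples}

\paragraph{Example 1.}
The smallest system for which item \ref{it:b} gives a positive bound has $k=2$, $\ell_0=\ell_1=\ell_2=1$ and eight states. With $u=u^1+\ii u^2$, it reads
\begin{align*}
\dot w^1&=-w^1+s\im z_1, & \dot s&=2s\re z_1,\\
\dot w^2&=w^1-w^2+s\im(\bar z_1z_2), & \dot z_1&=z_2-(z_1)^2,\\
\dot w^3&=w^2-w^3+s\im(\bar z_2u), & \dot z_2&=u-z_1z_2.
\end{align*}
Its defect is one or two. We illustrate the proof with the output $(\im z_1,\sqrt s)$ and the vector fields $v_j$ of its second component. They annihilate $\rho$, so Step~1 gives $r=0$, $Y=\mathrm e^{\ii\rho}$ and $Y'=0$. Hence $\alpha=0$ and $\beta=\im z_1$, and Step~2 gives
\[
Z_1\equiv-6\beta e_1\bmod W_2,\qquad Z_2=10\beta e_2.
\]
For another output, $\alpha$ may be such that one of $2\alpha+3\beta$ and $2\alpha+5\beta$ vanishes. Both can vanish only if the direction of $Y$ is constant in time, and such a direction cannot be specified without knowing $\rho$. For the flat output $(p_0,\psi)$ of $\Sigma^+$, the vector fields of the component $\psi$ annihilate $p_0$. Then $Y$ and $Y'$ point along the $q_0$-axis, and indeed $\alpha=\beta=0$.

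With longer blocks, the bound covers most of the state. For $k=119$ and $\ell_0=\ldots=\ell_k=80$, the system has $9839$ states and defect at least $9361$.

\paragraph{Example 2.}
In the induction motor model treated by \citet{GKS20}, the rotor angle $\theta$, the flux $\psi_d$ and the flux angle $\rho$ obey
\[
\ddot\theta=\mu\psi_dI_q-\frac{\tau_L}J,\qquad
\dot\psi_d=-\eta\psi_d+\eta MI_d,\qquad
\dot\rho=n_p\dot\theta+\frac{\eta MI_q}{\psi_d}.
\]
Here we use the notation of that paper, and the inputs are $\dot I_d$ and $\dot I_q$. For the flux vector $y=\psi_d\,\mathrm e^{\ii(\rho-n_p\theta)}$ in the rotor frame, we find
\[
\ddot\theta=\frac{\mu}{\eta M}\,y\times\dot y-\frac{\tau_L}J.
\]
The motor thus contains a single product of the type occurring in \eqref{eq:cartesian}. Deleting the equation for $\rho$ corresponds to the passage from $\Sigma^+$ to $\Sigma$. In agreement with Proposition~\ref{prop:sub}, flatness survives: the remaining system is static feedback linearizable for $\psi_d\neq0$, with the output $(\theta,\psi_d)$.

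\section{Conclusion}

Deleting one integrator from a flat two-input AI-system can leave a system with $n$ states and defect above $n-5\sqrt n$. The largest defect of a dynamically linearizable two-input AI-system is therefore $n-O(\sqrt n)$. For the search for flat outputs, this means that discarding a cyclic variable, or admitting only equivariant outputs, can lose almost all of the linearizable structure. It remains open whether the order $\sqrt n$ is optimal, and whether every dynamically linearizable two-input system becomes flat after appending a single state.

\appendix
\section{Supplements}\label{ap:supp}

\subsection{Proof of Proposition~\ref{prop:sub}}

Let $D_i$, $E^{(i)}$ and $G_i$ be the distributions of the larger system, and let $\pi$ be the projection which forgets the appended states. These distributions are spanned by iterated brackets of the drift and the input vector fields. They thus project to distributions $D_i'$, $E'^{(i)}$ and $G_i'$, which are formed in the same way from the vector fields of \eqref{eq:ai}. Projection preserves involutivity. If $E'$ is involutive, then $E'=G_0'$. The sequence $D_i'$ then continues with the $G_i'$, and \eqref{eq:ai} is static feedback linearizable.

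Otherwise, \eqref{eq:ai} has the same number $n_3$ and a number $n_2'$ with $3\leq n_2'\leq n_2$. Condition (T5) is inherited. So is (T2), since projection cannot increase the steps of the derived flag.

The Lie bracket on $E^{(i)}$ and the map $v\mapsto[a,v]$ on $E^{(i)}$, both taken modulo $E^{(i)}$, are tensorial and commute with $\pi_*$. Hence $\pi_*$ maps $\Ch{E^{(i)}}$ pointwise into $\Ch{E'^{(i)}}$. For $i\leq n_2'-3$, the image has corank at most two in $E'^{(i)}$. On the other hand, $\Ch{E'^{(i)}}$ has corank at least two, because $E'^{(i)}$ is not involutive. So the two spaces coincide, which gives (T1) and (T3).

For (T4), let $j=n_2'-3$, and consider the map $v\mapsto[a,v]\bmod G_0'$ on $E'^{(j)}$. Its rank is at most one. For $n_2'=n_2$, this follows from (T4) for the larger system. For $n_2'<n_2$, the distribution $\Ch{E^{(j+1)}}$ has corank one in $E^{(j)}$, and by (T3) its brackets with the drift lie in $E^{(j+1)}$, which projects to $G_0'$. If the rank is zero, then $[a,G_0']\subset G_0'$ by the Jacobi identity, and (T5) gives $G_0'=\mathcal T(\mathcal X)$. Thus (T4) holds in either case. \qed

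\subsection{Proof of Proposition~\ref{prop:driftless}}

Append $\dot\rho=u^0\im z_1$ to \eqref{eq:driftless}, and denote the time derivative of the resulting system by $\tilde F$. It suffices to work on the dense open set $u^0\neq0$. Put
\[
\gamma=1/u^0,\qquad F=\gamma\tilde F,\qquad z_{k+1}=\gamma(u^1+\ii u^2).
\]
Then $F\tau=1$, and the equations of $\Sigma^+$ hold along $F$. In the rest of this proof, the dot, $\nabla$ and the $y_j$ refer to $F$. By Section~\ref{se:flat}, the functions $\tilde F^j\tau$, $F^jp_0$ and $F^j\psi$ with $j\geq0$ are coordinates where $\Delta\neq0$. Derivatives along $F$ and along $\tilde F$ are related by an invertible triangular transformation whose coefficients depend on the $\tilde F^j\tau$. Hence $(\tau,p_0,\psi)$ is a flat output.

Now let $\varphi$ be an output of \eqref{eq:driftless} with defect $\delta$. For the system with $\rho$, Lemma~\ref{lem:fields} provides vector fields $\tilde v_j$ and a distribution $V$ of dimension $\delta+1$ which contains $\zeta=\partial_\rho$. Put $Pv=v-(v\tau)F$ and $v_j=P\tilde v_j$. For every vector field $v$ we have $[Pv,F]=\gamma P[v,\tilde F]$, since both sides annihilate $\tau$ and agree modulo $F$. Hence $[PV,F]\subset PV$ and $[v_j,F]=\gamma v_{j-1}$. For the same reason,
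\begin{equation}\label{eq:scaled}
[v_j,v_{j'}]=P[\tilde v_j,\tilde v_{j'}]-\gamma(\tilde v_{j'}\tau)\,v_{j-1}+\gamma(\tilde v_j\tau)\,v_{j'-1}.
\end{equation}
We repeat the proof of Lemma~\ref{lem:key} with these $v_j$ and with $\hat V=PV$, which contains $\zeta$.

In Step~1, the forms $\D p_\nu-p_{\nu+1}\D\tau$, evaluated on the $\tilde v_j$, replace the $\D p_\nu$ and show that $r$ exists. The last term of \eqref{eq:recursion} acquires the factor $\gamma$. The first identity in \eqref{eq:leading} is unchanged, and the others become
\[
v_{r+\nu}y_\nu=\gamma^\nu Y,\qquad
v_{r+\nu-1}y_\nu\equiv\gamma^\nu Y'+\nu\gamma^{\nu-1}\dot Y\quad\text{modulo real multiples of }Y.
\]
The vector field $\zeta$ commutes with $F$ and the $\tilde v_j$ and annihilates $\tau$, so again $\zeta Y=\ii Y$. By the flatness just shown, $\arg Y$ is not a first integral. We may thus assume $\beta\neq0$.

In Step~2, \eqref{eq:kernel} still holds, and \eqref{eq:transport} also gives $\gamma\,\omega(v_{r-1})=\Phi Y$. In \eqref{eq:diagonal}, the factor $2\alpha+(2i+1)\beta$ is replaced by $\gamma^{2i-1}(2\gamma\alpha+(2i+1)\beta)$. Again at most one of these factors vanishes at a point, so Step~3 is unchanged.

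In Step~4, \eqref{eq:scaled} shows that $Z_i\in\omega(\hat V)+\Span{\Phi Y}$. The vectors in \eqref{eq:lower} therefore lie in $S_{\ell-1}+\Span{\nabla^{\ell-1}(\Phi Y)}$. This gives $(\delta+1)+2(\ell-1)+1\geq N-\ell$, that is, $\delta\geq N-3\ell$. \qed

\subsection{Proof of Proposition~\ref{prop:complex}}

In this proof $y_j$ is the pair $(p_j,q_j)$, the product $\times$ is the determinant, and $\ii y_j$ stands for $(-q_j,p_j)$. Let $L$ be the field of rational functions over $\Cx$ in $w$ and all $p_j,q_j$, with the derivation $F$ given by \eqref{eq:cartesian}. By \eqref{eq:linearmap}, $L=\Cx\langle p_0,\psi\rangle$, and $p_0,\psi$ are differential indeterminates. In particular, the constants of $\overline L$ are the complex numbers.

The group $\mathrm{SL}_2(\Cx)$ acts on all $y_j$ simultaneously and fixes $w$. It preserves $\times$, so its action commutes with $F$. Let $K$ be the fixed field. It contains $w$ and all $y_\mu\times y_\nu$. Hence $q_1$, and then by Cramer's rule every $y_\nu$, is rational over $K$ in $p_0,q_0,p_1$. Thus $\operatorname{trdeg}(L/K)\leq3$.

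Let $\varphi$ be a differential transcendence basis of $\overline K$. We may assume that $\delta=\operatorname{trdeg}(\overline K/\Cx\langle\varphi\rangle)$ is finite. Choose a transcendence basis $\sigma$ of $\overline L$ over $\Cx\langle\varphi\rangle$; it has at most $\delta+3$ elements. The partial derivatives with respect to $\sigma$ and the $\varphi_{[j]}$ extend uniquely to derivations of $\overline L$, and every element of $\overline L$ is algebraic over finitely many of these variables. Lemmas~\ref{lem:fields} and~\ref{lem:form} therefore hold with the same proofs, with derivations of $\overline L$ as vector fields and K\"ahler differentials as forms. The same is true for the construction of $r$ and $Y\neq0$ in Step~1, and for \eqref{eq:leading}.

For a trace-free $2\times2$ matrix $B$, let $\zeta_B$ be the derivation with $\zeta_By_j=By_j$ and $\zeta_Bw=0$. It commutes with $F$ and annihilates $\overline K$, so it belongs to $V$. As in Step~1, it commutes with all $v_j$, and $\zeta_BY=BY$. If $\beta=0$, then the ratio of the components of $Y$ is constant, and $Y$ is a multiple of a nonzero vector in $\Cx^2$. This vector would be an eigenvector of every trace-free matrix, which is impossible. Hence $\beta\neq0$.

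Steps 2 to 4 consist of linear algebra which is valid over the field $\overline L$. We apply them with $\zeta=\zeta_B$ for the matrix $B$ of $y\mapsto\ii y$, so that $\hat V=V$. Inequality \eqref{eq:count} then gives $\delta+3\geq\dim V\geq N-3\ell+2$. \qed

\end{document}
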